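\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\title{Online Newton Step for Convex Bandits in Nearly Linear Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit convex optimization a learner picks a point of a $d$-dimensional convex body in each of $T$ rounds and sees one value of a convex loss. Liu et al.\ proposed the Online Newton Step with Estimated Gradient (ONSEG) for this problem. It spends $\cO(d^2)$ operations and a generalized projection per round, and its advertised regret is $\tilde\cO(T^{2/3})$ under a curvature assumption. The best regret bound known today is $\tilde\cO(d^{3/2}\sqrt T)$, and the fastest algorithm attaining it still spends order $d^2$ operations per round. We remove this quadratic cost when the losses are fixed in advance, as they are for Liu et al. For arbitrary bounded convex losses, on a body whose ratio of outer to inner radius is polynomial in $T$, the Butterfly Online Newton Step (BONS) has expected regret $\cO(d^{3/2}\sqrt T\log T)$ and uses $\cO(d\log d+\log T)$ amortized operations per round. It needs only a membership oracle, with no projection and no preprocessing. We also prove a high-probability bound, and give a variant with expected regret $\cO(d^{3/2}\sqrt T\log^{3/2}T)$ that uses $\cO(d)$ operations and $\cO(1)$ membership queries in every round.
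\end{abstract}

\section{Introduction}

An online learner has to answer each round before the next one arrives, so it is judged by its work per round as well as by its regret. The two criteria usually favor different algorithms. First-order methods such as Online Gradient Descent \cite{Zinkevich} update a vector in time $\cO(d)$. Second-order methods such as the Online Newton Step \cite{HAK} can have much smaller regret, but they also update a matrix, in time $\cO(d^2)$.

The same conflict appears under bandit feedback, where the learner sees only the loss of the point it played. Flaxman et al.\ \cite{FKM} estimated the gradient from this one value and obtained regret $\cO(T^{5/6})$ for bounded convex losses with a first-order method. Liu et al.\ \cite{Liu} put the same estimate into the Online Newton Step. The main theorem on their algorithm, ONSEG, advertises expected regret $\tilde\cO(T^{2/3})$ for bounded losses that satisfy a curvature condition called $\sigma$-niceness.\footnote{The bound in \cite[Theorem 1]{Liu} also contains the term $5d\alpha^{-1}\log T$, which is of order $T^{4/3}$, up to logarithms, for the parameters chosen there. We compare with the advertised rate, in the convex model of \cite[Section 2.2]{Liu}, and use nothing from its proof.} Later second-order methods need no curvature condition. Bakhtiari et al.\ \cite{BJLR} reached regret $\tilde\cO(d^{3/2}\sqrt T)$, the best rate known. He and Zhang \cite{HZ} obtained this rate with $\cO(d^2)$ operations per round, after an affine preprocessing of the feasible set.

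Quadratic time is a natural barrier for such methods. They explore inside a learned ellipsoid, and drawing one point of it takes a dense matrix--vector product. Repeating every action $d$ times lowers the amortized cost to $\cO(d)$, but raises the regret bound to $\tilde\cO(d^2\sqrt T)$. We therefore ask whether the best second-order regret can be had at first-order cost.

We show that it can (Table~\ref{tab:compare}). Our algorithm explores for $d$ rounds along the columns of a random butterfly matrix. Each column is exactly uniform on the sphere, which makes the estimates unbiased. The columns are orthogonal, which replaces independence in the variance bounds. All $d$ samples and the full matrix update then cost $\cO(d^2\log d)$ together. A new inequality lets us treat every infeasible point as having the same constant loss, so that membership tests suffice. For long horizons our expected regret bound also has a smaller logarithmic factor than the bounds of \cite{BJLR,HZ}. Those papers allow an adaptive adversary. Our results, like those of \cite{FKM,Liu}, are for an oblivious one.

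\begin{table}[htbp]
\centering\small
\caption{Regret and work per round, without constants, for $F=1$, $d\ge2$ and $d,D/r\le T^{\cO(1)}$. Starred regret bounds hold with high probability against adaptive adversaries, and the others in expectation.}\label{tab:compare}
\begin{tabular}{|l|l|l|l|}\hline
Method & Regret & Arithmetic & Access to the feasible set\\\hline\hline
Gradient descent \cite{FKM,HZ} & $\sqrt{dD/r}\,T^{3/4}$ $(*)$ & $d$ & projection\\
ONSEG \cite{Liu} & $(d^2\frac Dr\log T)^{1/3}T^{2/3}$ & $d^2$ & generalized projection\\
Bakhtiari et al.\ \cite{BJLR} & $d^{3/2}\sqrt{T\log d}\,\log^5T$ $(*)$ & $\mathrm{poly}(d,T)$ & preprocessing, gauge\\
He and Zhang \cite{HZ} & $d^{3/2}\sqrt T\log^{3/2}T$ $(*)$ & $d^2$ & preprocessing, gauge\\\hline
Theorem \ref{thm:main} & $d^{3/2}\sqrt T\log T$ & $d\log d+\log T$ & membership\\
Theorem \ref{thm:linear} & $d^{3/2}\sqrt T\log^{3/2}T$ & $d$ & membership\\\hline
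\end{tabular}
\end{table}

Section 2 fixes the notation and the model. Section 3 presents the algorithm and proves its regret bounds. Section 4 evaluates its cost. Section 5 reviews related work and the origins of the ideas we use, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notations and Symbols}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $e_1,\dots,e_d$ for the standard basis. Throughout, $Z\sim\mathcal N(0,I_d)$, logarithms are natural, and $\cO(\cdot)$ hides only universal constants in the statements and proofs of our results. Table~\ref{tab:symbols} collects the recurring symbols.

\begin{table}[htbp]
\centering
\caption{Recurring symbols.}\label{tab:symbols}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline\hline
$\B$ & closed Euclidean unit ball\\
$\cP,\ r,\ D$ & compact convex feasible set, with $r\B\subseteq\cP\subseteq D\B$\\
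$F$ & bound on $|f_t|$ over $\cP$\\
$\ell$ & $\log(TD/r)$\\
$n$ & number of blocks, $\lfloor T/d\rfloor$\\
$\mu,\ A$ & center and shape of the sampling distribution $\mathcal N(\mu,AA^\top)$\\
$p$ & accumulated gradient steps since the last reset\\
$\E_b$ & expectation given everything before block $b$\\\hline
\end{tabular}
\end{table}

We use three standard facts.
\begin{itemize}
\item \emph{Gaussian integration by parts.} $\E[Z\phi(Z)]=\E[\nabla\phi(Z)]$ if $\phi$ is locally Lipschitz and its gradient grows at most polynomially.
\item \emph{Gaussian isoperimetry} \cite{Borell}. If $Y\sim\mathcal N(0,1)$ and $\PP(Z\in\cC)=\PP(Y\le a)$, then $\PP(Z\in\cC+t\B)\ge\PP(Y\le a+t)$ for $t\ge0$.
\item \emph{Freedman's inequality} \cite{Freedman}. Suppose that martingale differences are at most $K$ in absolute value and that their conditional variances sum to at most $V$. With probability at least $1-2e^{-\lambda}$, all their partial sums are at most $\sqrt{2V\lambda}+2K\lambda$ in absolute value.
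\end{itemize}

\subsection{Bandit Convex Optimization}

Convex functions $f_1,\dots,f_T:\cP\to[-F,F]$ are fixed before play begins, and $T\ge3$. In round $t$ the learner plays $x_t\in\cP$ and observes $f_t(x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\cP}\sum_{t=1}^Tf_t(x).
\]
The losses need not be Lipschitz, smooth or $\sigma$-nice. The learner knows $d,T,F,r,D$ and may ask an oracle whether a given point lies in $\cP$. As in \cite{HZ}, a real arithmetic operation, a comparison, an elementary function and a scalar Gaussian draw each count as one operation. Oracle queries are counted separately.

We make two normalizations. First, $f_t$ takes values in $[0,1]$: passing to $(f_t+F)/(2F)$ divides the regret by $2F$. Second, $d$ is a power of two. Otherwise we add fewer than $d$ coordinates that the losses ignore, replace $\cP$ by its product with a ball of radius $r$, and replace $D$ by $\sqrt2D$. This changes only universal constants.

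\section{The Proposed Butterfly Online Newton Step Algorithm}

For a bounded function $h$, the gradient and the Hessian at the origin of the smoothed function $u\mapsto\E h(u+Z)$ are
\begin{equation}\label{eq:gH}
g_h=\E[h(Z)Z],\qquad H_h=\E[h(Z)(ZZ^\top-I)].
\end{equation}
One value of $h$ gives unbiased estimates of both. We add up such estimates over a block of $d$ rounds. The sums are unbiased as long as each sample is Gaussian, however the samples depend on one another, and we use this freedom to make them cheap.

Define a random matrix $W_d$ recursively. Let $W_1$ be a uniform random sign. Given independent copies $W,W'$ of $W_k$ and further independent vectors $G,G'\sim\mathcal N(0,I_k)$, put
\[
W_{2k}=\begin{pmatrix}W&0\\0&W'\end{pmatrix}\begin{pmatrix}\alpha I&-\beta I\\\beta I&\alpha I\end{pmatrix},\qquad
(\alpha,\beta)=\frac{(\|G\|,\|G'\|)}{\sqrt{\|G\|^2+\|G'\|^2}}.
\]

\begin{lemma}\label{lem:butterfly}
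$W_d$ is orthogonal, and each of its columns is uniform on the unit sphere. Drawing $W_d$ in factored form, and multiplying a vector by $W_d$ or $W_d^\top$, take $\cO(d\log2d)$ operations.
\end{lemma}
\begin{proof}
We use induction. Both factors of $W_{2k}$ are orthogonal. For $j\le k$, columns $j$ and $k+j$ are the normalizations of $(\|G\|We_j,\|G'\|W'e_j)$ and $(-\|G'\|We_j,\|G\|W'e_j)$. Each of these vectors has law $\mathcal N(0,I_{2k})$. Each cost satisfies $t(2k)=2t(k)+\cO(k)$.
\end{proof}

If $W\sim W_d$ and $\rho$ is an independent copy of $\|Z\|$, then every $z_j=\rho We_j$ is standard Gaussian. For observed values $y=(y_1,\dots,y_d)$, the summed estimates are
\begin{equation}\label{eq:est}
g=\sum_jy_jz_j=\rho Wy,\qquad
H=\sum_jy_j(z_jz_j^\top-I)=W\diag\Big(\rho^2y_j-\sum_iy_i\Big)_{j\le d}W^\top.
\end{equation}
Thus $H$ comes already diagonalized in a basis with fast multiplication.

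A sample outside $\cP$ is given a constant value $M$. This carries no information if almost all samples are outside. Each block therefore first draws 32 pilot points, which are not played, and works with a dilate $s\cP$ just large enough to contain them.

The algorithm has one free parameter $\omega$. The others are
\begin{equation}\label{eq:par}
M=100,\quad L=4\sqrt{\log T},\quad R=500\,dL,\quad \eta=\frac{R\sqrt\omega}{Md},\quad \kappa=\frac{\eta}{12RL},\quad \xi=\frac{r}{dDT^3}.
\end{equation}
Note that $L\ge4$. The algorithm plays $0$ in all rounds unless
\begin{equation}\label{eq:cond}
T\ge d\qquad\text{and}\qquad 40/T^2\le\sqrt\omega\le1/(4L).
\end{equation}

\begin{algorithm}[htbp]
\caption{Butterfly Online Newton Step (BONS)}
\DontPrintSemicolon
\KwIn{$d,T,r,D,\omega$}
$\mu\leftarrow0$, $A\leftarrow(D/R)I$, $p\leftarrow0$\;
\For{$b=1,\dots,n$}{
Draw independently $W\sim W_d$ and $Z_0,\dots,Z_{32}\sim\mathcal N(0,I_d)$, and set $\rho=\|Z_0\|$\;
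\eIf{$\max_{0\le i\le32}\|Z_i\|>L\sqrt d$}{
The block is \emph{void}: play $0$ for $d$ rounds and set $y=0$\;}{
Find the least $s\in\{1,e^\xi,e^{2\xi},\dots\}$ with $\mu+AZ_i\in s\cP$ for $i=1,\dots,32$\;
\For{$j=1,\dots,d$}{
Set $t=(b-1)d+j$ and $X_j=\mu+\rho AWe_j$\;
If $X_j\notin s\cP$, play $0$ and set $y_j=M$\;
If $X_j\in s\cP$ and $s>1$, play $0$ and set $y_j=0$\;
If $X_j\in s\cP$ and $s=1$, play $X_j$ and set $y_j=f_t(X_j)$\;}}
\emph{Update:} with $g,H$ from \eqref{eq:est}, set $A\leftarrow A\exp(\omega I-\kappa H)$, then $\mu\leftarrow\mu-\eta Ag$ and $p\leftarrow p+\eta g$\;
\emph{Reset:} if $\|p\|>R$, set $A\leftarrow5A$ and $p\leftarrow0$\;}
Play $0$ in the remaining rounds\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $r\B\subseteq\cP\subseteq D\B$, and let $f_1,\dots,f_T:\cP\to[-F,F]$ be convex. With $\omega=d\ell/T$, BONS satisfies
\[
\E[\Reg_T]=\cO\Big(Fd^{3/2}\sqrt{T\,\log T\,\log(TD/r)}\Big).
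\]
For every $\omega$, it stores $\cO(d^2)$ numbers and uses $\cO(d\log2d+\ell)$ operations and $1+\cO(\ell/d)$ membership queries per round, amortized over each block.
\end{theorem}

The costs are counted in Section 4. The regret bound follows from three lemmas, which treat one round, one block, and the change of a potential. In the first lemma $h$ is neither convex nor continuous. Its jump at the boundary is useful: it produces the term $46q$, which will pay for the rounds in which the algorithm plays $0$.

\begin{lemma}\label{lem:round}
Let $\cC\subset\mathbb R^d$ be a convex body and let $f:\cC\to[0,1]$ be convex. Let $h=f$ on $\cC$ and $h=M=100$ elsewhere. Put $q=\PP(Z\notin\cC)$ and $\iota=\one\{q>1/4\}$. For all $u\in\cC$ and $L\ge2$,
\[
\E\big[\one_\cC(Z)(f(Z)-f(u))\big]+46q-400\iota\le3\tr H_h-\ip{g_h}{u}-\frac{\|H_hu\|}{L}+Me^{-L^2/4}\|u\|.
\]
\end{lemma}
\begin{proof}
Steps 1 and 2 hold for every $M\ge2$. For $a\in\cC$ define
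\[
\Delta(a)=\E\big[\one_\cC(Z)(f(a)-f(Z))\big]-\ip{g_h}{a}+\tr H_h.
\]

\emph{Step 1: two points.} We show that $\Delta\ge0$ and that, for $u,w\in\cC$,
\begin{equation}\label{eq:two}
\|H_h(u-w)\|\le L\big(\Delta(u)+\Delta(w)+q\big)+2Me^{-L^2/4}\|u-w\|.
\end{equation}
Let $\phi_k(z)=\inf_{a\in\cC}\{f(a)+k\|z-a\|\}$. This function is convex, Lipschitz and nonnegative, and $\phi_k\le f$ on $\cC$. As $k\to\infty$ it tends to $f$ in the interior of $\cC$ and to $\infty$ outside $\cC$. Hence $h_k=\min\{\phi_k,M\}$ and $I_k=\one\{\phi_k<M\}$ tend boundedly and almost everywhere to $h$ and $\one_\cC$. Also $\nabla h_k=I_k\nabla\phi_k$ almost everywhere. By convexity,
\[
B_a:=I_k(Z)\big(\phi_k(a)-\phi_k(Z)\big)-\ip{\nabla h_k(Z)}{a-Z}\ge0.
\]
Integration by parts gives $g_{h_k}=\E\nabla h_k(Z)$ and $H_{h_k}=\E[Z\nabla h_k(Z)^\top]$. Since $\phi_k(a)\le f(a)$, it follows that $0\le\limsup_k\E B_a\le\Delta(a)$.

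Fix a unit vector $\theta$, and put $v=u-w$ and $Y=\ip\theta Z$. Write $Y=[Y]+\vartheta(Y)$, where $[Y]$ is $Y$ clipped to $[-L,L]$. Then
\[
\theta^\top H_{h_k}v=\E\big[\ip{\nabla h_k(Z)}{v}[Y]\big]+\E\big[\ip{\nabla h_k(Z)}{v}\vartheta(Y)\big].
\]
In the first term, $\ip{\nabla h_k(Z)}{v}=B_w-B_u+I_k(Z)(\phi_k(u)-\phi_k(w))$. We have $|\phi_k(u)-\phi_k(w)|\le1$. We also have $|\E[I_k(Z)[Y]]|\le Lq$, because $[Y]$ has mean zero and $I_k=1$ on $\cC$. So the first term is at most $L(\E B_u+\E B_w+q)$. Integrating by parts, the second term equals
\[
\E\big[h_k(Z)\big(\vartheta(Y)\ip Zv-\vartheta'(Y)\ip\theta v\big)\big]\le M\|v\|\Big(\sqrt{\E\vartheta(Y)^2}+\PP(|Y|>L)\Big).
\]
Both $\E\vartheta(Y)^2$ and $\PP(|Y|>L)$ are at most $e^{-L^2/2}$, since $e^{-(L+x)^2/2}\le e^{-L^2/2}e^{-x^2/2}$ for $x\ge0$. Letting $k\to\infty$ and maximizing over $\theta$ proves \eqref{eq:two}.

\emph{Step 2: the choice of $w$.} Let $w$ be the point of $\cC$ nearest to the origin, so that $\|u-w\|\le\|u\|$. We claim that
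\begin{equation}\label{eq:w}
\E\big[\one_\cC(Z)(f(w)-f(Z))\big]\le q,\qquad|\ip{g_h}{w}|\le M\iota,\qquad\|H_hw\|\le M\iota.
\end{equation}
Suppose $w=0$. The symmetric set $\cC\cap-\cC$ contributes at most zero to the expectation, by convexity. The rest of $\cC$ has Gaussian measure at most $q$. This gives \eqref{eq:w}.

Suppose $w\ne0$. Then $\cC\subseteq\{z:\ip zw\ge\|w\|^2\}$, so $1-q\le\frac12e^{-\|w\|^2/2}$. Thus $\iota=1$, and the expectation is at most $1-q\le q$. Replacing $h$ by $h-M$ does not change \eqref{eq:gH}, and $|h-M|\le M\one_\cC$. By Cauchy--Schwarz, $\|g_h\|$ and $\|H_h\|$ are therefore at most $M\sqrt{2(1-q)}\le Me^{-\|w\|^2/4}$. Since $xe^{-x^2/4}\le1$, \eqref{eq:w} follows again.

From \eqref{eq:w} and \eqref{eq:two} we obtain
\begin{gather}
0\le\Delta(w)\le q+M\iota+\tr H_h,\label{eq:trweak}\\
\E\big[\one_\cC(Z)(f(Z)-f(u))\big]-2q-2M\iota\le2\tr H_h-\ip{g_h}{u}-\frac{\|H_hu\|}{L}+Me^{-L^2/4}\|u\|.\label{eq:almost}
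\end{gather}

\emph{Step 3: the gain from the boundary.} Put
\[
\tau=\E\big[\one\{Z\notin\cC\}(\|Z\|^2-d)\big]=\frac{\mathrm d}{\mathrm dt}\PP(Z\in t\cC)\Big|_{t=1}.
\]
We claim that $\tau\ge q/2-2\iota$. If $\iota=1$, then \eqref{eq:trweak} with $f=0$ and $M=2$ gives $\tau\ge-q/2-1\ge q/2-2$. If $\iota=0$, define $a$ by $\PP(Y>a)=q$, where $Y\sim\mathcal N(0,1)$. Then $a>2/3$. Every closed half-space containing $\cC$ has measure at least $1-q$ and hence contains $a\B$. So $a\B\subseteq\cC$ and $(1+t)\cC\supseteq\cC+ta\B$. Isoperimetry and the bound $q\le\frac12e^{-a^2/2}$ give
\[
\tau\ge\frac{ae^{-a^2/2}}{\sqrt{2\pi}}\ge\frac{2aq}{\sqrt{2\pi}}\ge\frac q2.
\]
Now take $M=100$ and write $h=h^\circ+98\cdot\one_{\mathbb R^d\setminus\cC}$, where $h^\circ$ is the same extension of $f$ with $M=2$. Applying \eqref{eq:trweak} to $h^\circ$ gives
\[
\tr H_h\ge-q-2\iota+98\tau\ge48q-200\iota.
\]
Adding this to \eqref{eq:almost} proves the lemma.
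\end{proof}

In the next two lemmas we assume \eqref{eq:cond}. Fix $x^\circ\in\cP$ whose total loss is within $1$ of the infimum. We compare with the $2d$ points $x=(1-1/T)x^\circ\pm(r/T)e_i$ of $\cP$, and write $\avg$ for the average over them. Convexity gives $f_t(x)\le f_t(x^\circ)+1/T$ for each of these points. Hence
\begin{equation}\label{eq:blocks}
\Reg_T\le\sum_{b=1}^nJ_b+d+2,\qquad J_b=\avg\sum_{t\in\text{block }b}\big(f_t(x_t)-f_t(x)\big).
\end{equation}
For a state $(\mu,A,p)$, let $u=A^{-1}(x-\mu)$ be the comparator in local coordinates, and let $\bar u=\avg\|u\|$. Pairing opposite points shows that $\bar u\ge\frac r{Td}\sum_i\|A^{-1}e_i\|$. Note that $\det A>0$ at all times. With the AM--GM and Hadamard inequalities we get
\begin{equation}\label{eq:ubar}
\|A^{-1}\|\le Td\,\bar u/r,\qquad(\det A)^{-1/d}\le T\bar u/r.
\end{equation}

\begin{lemma}\label{lem:block}
Let $u$ and $\bar u$ refer to the state at the start of block $b$. Then
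\[
\eta\,\E_bJ_b\le\eta\avg\Big(3\tr\E_bH-\ip{\E_bg}{u}-\frac{\|(\E_bH)u\|}{L}\Big)+\frac{\omega R}3(\bar u+R).
\]
\end{lemma}
\begin{proof}
First run the block without the void rule, and call the resulting quantities $J^*,g^*,H^*$. Condition on the pilots $Z_1,\dots,Z_{32}$, and let $\cC=A^{-1}(s\cP-\mu)$. This set contains $u$. For round $t=(b-1)d+j$, let $f(z)=f_t(\mu+Az)$ if $s=1$, and $f=0$ if $s>1$. Then $y_j=h(z_j)$ with $h$ as in Lemma~\ref{lem:round}. The function $h$ does not depend on $(\rho,W)$, because the losses are fixed in advance. By Lemma~\ref{lem:butterfly}, the $j$th terms in \eqref{eq:est} have means $g_h$ and $H_h$, and the mean of $f_t(x_t)-f_t(x)$ is at most
\[
\E\big[\one_\cC(Z)(f(Z)-f(u))\big]+q+\one\{s>1\}.
\]
Apply Lemma~\ref{lem:round}, sum over $j$, and average over the pilots and over $x$. Using convexity of the norm and $e^{-L^2/4}=T^{-4}$, we obtain
\begin{equation}\label{eq:ideal}
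\E_bJ^*\le\avg\Big(3\tr\E_bH^*-\ip{\E_bg^*}{u}-\frac{\|(\E_bH^*)u\|}{L}\Big)+\frac{Md\,\bar u}{T^4}+d\,\E_b\big[\one\{s>1\}+400\iota-45q\big].
\end{equation}

\emph{The pilots.} Let $Q(\sigma)=\PP(\mu+AZ\notin\sigma\cP)$ and $\nu=A^{-1}\mu$. A change of variables and differentiation of the Gaussian density give
\[
\Big|\frac{\mathrm d}{\mathrm dt}Q(e^t)\Big|=\Big|\E\big[\one\{\mu+AZ\in e^t\cP\}\big(d-\|Z\|^2-\ip Z\nu\big)\big]\Big|\le\sqrt{2d}+\|\nu\|.
\]
By \eqref{eq:ubar}, $\|\nu\|\le\bar u+D\|A^{-1}\|\le2TdD\bar u/r$. Let $\sigma_i$ be the least $\sigma$ with $\mu+AZ_i\in\sigma\cP$, and let $\sigma^*=\max\{1,\sigma_1,\dots,\sigma_{32}\}$. Then $\sigma^*\le s\le e^\xi\sigma^*$ and $q=Q(s)$. By the choice of $\xi$,
\[
Q(\sigma^*)-2(\bar u+1)/T^2\le q\le Q(\sigma^*).
\]
Since $Q$ is continuous, the $Q(\sigma_i)$ are independent and uniform on $[0,1]$, and $Q(\sigma^*)$ is the minimum of these numbers and $Q(1)$. With $\varpi=1-(1-Q(1))^{33}$, it follows that
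\begin{gather*}
\E_bQ(\sigma^*)=\int_0^{Q(1)}(1-a)^{32}\,\mathrm da=\frac\varpi{33},\qquad
\E_b\one\{s>1\}=1-(1-Q(1))^{32}\le\varpi,\\
\E_b\iota\le(3/4)^{32}\,\one\{Q(1)>1/4\}\le2(3/4)^{32}\varpi\le3\cdot10^{-4}\varpi.
\end{gather*}
As $1+0.12<45/33$, the last term of \eqref{eq:ideal} is at most $Md(\bar u+1)/T^2$.

\emph{The void rule.} Since $\E e^{\|Z\|^2/4}=2^{d/2}$, a block is void with probability at most $33(\sqrt2e^{-L^2/4})^d\le49/T^4$. Outside this event $(J_b,g,H)=(J^*,g^*,H^*)$, and on it $g=0$ and $H=0$. By \eqref{eq:est} and the orthogonality of $W$,
\begin{equation}\label{eq:size}
\|g^*\|\le M\rho\sqrt d,\qquad\|H^*\|\le M(\rho^2+d).
\end{equation}
The second moments of these bounds are at most $M^2d^2$ and $6M^2d^2$. Hence $|\E_b(J^*-J_b)|\le49d/T^4$ and, by Cauchy--Schwarz,
\[
\|\E_b(g^*-g)\|\le7Md/T^2,\qquad\|\E_b(H^*-H)\|\le18Md/T^2.
\]
We may therefore remove the stars in \eqref{eq:ideal}. All error terms together are at most $Md(13\bar u+56d)/T^2\le13Md(\bar u+R)/T^2$. Multiply by $\eta$, and use $\eta Md=R\sqrt\omega$ and $T^{-2}\le\sqrt\omega/40$.
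\end{proof}

We now build the potential. A gradient step moves $u$ and $p$ by the same vector, so only the matrix update changes $v=u-p$ between resets. We let the potential grow linearly in $v$. The cost of a matrix update is then proportional to $\|(\E_bH)u\|$, which Lemma~\ref{lem:block} pays for however far away the comparator is. Define
\begin{gather*}
N(v)=\sqrt{R^2+\|v\|^2},\qquad\psi(v)=5R(N(v)-R),\qquad\Psi(v,p)=\ip pv+\tfrac12\|p\|^2+\psi(v),\\
\Phi=\avg\Psi(u-p,p)+\Lambda\log\det(RA/D),\qquad\Lambda=3\eta/\kappa=36RL.
\end{gather*}
The function $\psi$ is convex, $\psi(v)\le\frac52\|v\|^2$, and $\Lambda d=0.072R^2$. Let $\Phi_b$ be the value of $\Phi$ at the start of block $b$, and $\Phi_{n+1}$ its final value. A superscript $+$ marks a value after the update and before the reset. Put $\Gamma_b=\kappa\avg\|(\E_bH)u\|$.

\begin{lemma}\label{lem:potential}
We have $\Phi_1-\Phi_{n+1}\le12R^2\ell$. For every block, $\Phi_{b+1}\le\Phi_b^+$ and
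\[
\E_b\big[\eta J_b+\Phi_b^+-\Phi_b\big]\le14\omega R^2-6R\Gamma_b.
\]
\end{lemma}
\begin{proof}
\emph{Range of the potential.} Between blocks $\|p\|\le R$, so
\begin{equation}\label{eq:lower}
\Psi(v,p)\ge4R\|v\|-5R^2\ge4R\|u\|-9R^2.
\end{equation}
By \eqref{eq:ubar}, $\log\det(RA/D)\ge-d(\ell+\log(\bar u/R))\ge-d(\ell+\bar u/R)$. Hence $\Phi_{n+1}\ge-9R^2-0.072R^2\ell$. Initially $\|u\|\le R$ and $p=0$, so $\Phi_1\le\frac52R^2$. Since $\ell\ge1$, the first claim follows.

\emph{The update.} Put $S=\kappa H-\omega I$ and $\chi=\sqrt\omega\,(1+\min\{\rho/\sqrt d,L\})$. By \eqref{eq:par}, \eqref{eq:cond}, \eqref{eq:size} and the void rule, we have $\kappa\|H\|\le\chi/12$, $\omega\le\chi/16$, and
\begin{equation}\label{eq:chi}
\eta\|g\|\le R\chi,\qquad\|S\|\le\chi/6,\qquad\chi\le2L\sqrt\omega\le1/2,\qquad\E_b\chi^2\le4\omega.
\end{equation}
Since $A^+=Ae^{-S}$ and $\mu^+=\mu-\eta A^+g$, we have $u^+=e^Su+\eta g$. Thus $v^+=v+\varepsilon$, where $\varepsilon=(e^S-I)u$ satisfies $\|\varepsilon\|\le2\|S\|\|u\|$ and $\|\varepsilon-Su\|\le\|S\|^2\|u\|$. Concavity of the square root and $\|u\|\le\|v\|+R\le\sqrt2N(v)$ give
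\begin{equation}\label{eq:N}
N(v^+)-N(v)\le\frac{2\ip v\varepsilon+\|\varepsilon\|^2}{2N(v)}\le\frac{\ip v{Su}}{N(v)}+4\|S\|^2\|u\|.
\end{equation}
Let $G=\nabla_v\Psi(v,p)=p+5Rv/N(v)$, so that $\|G\|\le6R$. Expanding $\Psi$ and then using \eqref{eq:N} and \eqref{eq:chi},
\begin{align}
\Psi^+-\Psi&=\eta\ip gu+\tfrac12\eta^2\|g\|^2+\ip{p+\eta g}{\varepsilon}+5R\big(N(v^+)-N(v)\big)\label{eq:exact}\\
&\le\eta\ip gu+\tfrac12\eta^2\|g\|^2+\ip G{Su}+21R\|S\|^2\|u\|+2\eta\|g\|\|S\|\|u\|\notag\\
&\le\eta\ip gu+\kappa\ip G{Hu}-\omega\ip Gu+\chi^2\big(\tfrac12R^2+\tfrac{11}{12}R\|u\|\big).\notag
\end{align}
Convexity of $\Psi(\cdot,p)$, \eqref{eq:lower} and $\Psi(-p,p)\le2R^2$ imply
\[
\ip Gu\ge\Psi(v,p)-\Psi(-p,p)\ge4R\|u\|-11R^2.
\]
The vectors $G$ and $u$ are determined before the block, so
\[
\E_b[\Psi^+-\Psi]\le\eta\ip{\E_bg}{u}+6R\kappa\|(\E_bH)u\|-\tfrac13\omega R\|u\|+13\omega R^2.
\]
The determinant term of $\Phi$ changes by exactly $-\Lambda\tr S=0.072\,\omega R^2-3\eta\tr H$. Average over $x$ and add Lemma~\ref{lem:block}. The gradient terms, the trace terms and the terms in $\bar u$ cancel. Since $\eta/L=12R\kappa$, what remains is at most $14\omega R^2-6R\Gamma_b$.

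\emph{The reset.} Suppose that a reset occurs, and write $u,v,p$ for the values just before it. By \eqref{eq:chi}, $R<\|p\|\le3R/2$. The reset replaces $\Psi(v,p)$ by $\psi(u/5)$. Since $u/5=\frac15v+\frac45\cdot\frac p4$, convexity gives $\psi(u/5)\le\frac15\psi(v)+\frac18\|p\|^2$. By Cauchy--Schwarz,
\[
4RN(v)\ge\|p\|\|v\|+R\sqrt{16R^2-\|p\|^2}\ge\|p\|\|v\|+4R^2-\tfrac14\|p\|^2.
\]
Consequently
\[
\Psi(v,p)-\psi(u/5)\ge\ip pv+4R(N(v)-R)+\tfrac38\|p\|^2\ge\tfrac18\|p\|^2>\tfrac18R^2.
\]
The determinant term increases by $\Lambda d\log5<0.12R^2$. So the reset decreases $\Phi$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
If $T<16L^2d\ell$, then $\Reg_T\le T\le4L\sqrt{d\ell T}$, which suffices. Otherwise $T\ge256$ and $T^{-1/2}\le\sqrt\omega\le1/(4L)$, and \eqref{eq:cond} holds. Sum Lemma~\ref{lem:potential} over the blocks and use $\omega n\le\ell$ to get
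\[
\E\sum_{b=1}^nJ_b\le\frac{26R^2\ell}{\eta}=26MR\sqrt{d\ell T}.
\]
Now insert $R=2000\,d\sqrt{\log T}$, apply \eqref{eq:blocks}, and restore the factor $2F$.
\end{proof}

This proof discarded the terms $-6R\Gamma_b$. With a smaller $\omega$ they absorb the random fluctuations.

\begin{theorem}\label{thm:hp}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$, $\lambda=\log(4/\delta)$, $c=10^{-6}$ and $\omega=cd/(T\lambda)$. With probability at least $1-\delta$, BONS satisfies
\[
\Reg_T=\cO\Big(Fd^{3/2}\log(TD/r)\sqrt{T\,\log T\,\log(4/\delta)}\Big).
\]
\end{theorem}
\begin{proof}
If $T<dL^2\lambda/c$, the bound $\Reg_T\le T$ suffices. Otherwise $L\sqrt\omega\,\lambda\le c$ and $\sqrt\omega\ge1/T\ge40/T^2$, so \eqref{eq:cond} holds. Also $\omega n\lambda\le c$.

Let $\bar u_b$ and $\bar N_b$ be the values of $\bar u$ and $\avg N(v)$ at the start of block $b$. Put $U_b=\max_{a\le b}(R+\bar u_a)$, $U=U_n$ and $\Gamma=\sum_b\Gamma_b$. Consider the two sequences
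\[
Y_b=(\eta J_b+\Phi_b^+-\Phi_b)/R,\qquad Y_b'=\bar N_b^+-\bar N_b.
\]
Both are at most $4\chi U_b$ in absolute value. This follows from \eqref{eq:chi} and \eqref{eq:exact}, together with $\eta|J_b|\le\eta d\le R\chi$, $|N(v^+)-N(v)|\le\|\varepsilon\|\le\chi\|u\|/3$ and $\Lambda|\tr S|\le0.012R^2\chi$.

The number $U_b$ is determined before block $b$. Hence $(Y_b-\E_bY_b)/U_b$ are martingale differences, and Freedman's inequality applies with $K=16L\sqrt\omega$ and $V=64\omega n$. The same holds for $Y'$. With probability at least $1-\delta$, all partial sums of both normalized sequences are at most $\sqrt{128c}+32c\le1/40$ in absolute value. We work on this event. Since $U_b$ is nondecreasing, summation by parts gives, for all $a\le k\le n$,
\begin{equation}\label{eq:conc}
\Big|\sum_{b=a}^k(Y_b-\E_bY_b)\Big|\le\frac U{20},\qquad\Big|\sum_{b=a}^k(Y'_b-\E_bY'_b)\Big|\le\frac U{20}.
\end{equation}

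Next we bound $U$. By \eqref{eq:N} and \eqref{eq:chi}, $\E_bY_b'\le\Gamma_b+2\omega\bar u_b$. At a reset, $N(u^+/5)\le R+\|u^+\|/5\le1.3R+N(v^+)/5$. So $\bar N_{b+1}\le\max\{2R,\bar N_b^+\}$ in every block. Given $k\le n$, let $a\le k$ be the last index with $\bar N_a\le2R$. It exists because $\bar N_1\le\sqrt2R$. Then
\[
\bar N_k\le2R+\sum_{b=a}^{k-1}Y_b'\le2R+\Gamma+2\omega nU+\frac U{20}\le2R+\Gamma+\frac U{10}.
\]
Since $R+\bar u_k\le3\bar N_k$, maximizing over $k$ and rearranging yields $U\le9R+5\Gamma$.

Finally, Lemma~\ref{lem:potential} and \eqref{eq:conc} give
\[
\eta\sum_bJ_b\le12R^2\ell+R\sum_bY_b\le12R^2\ell+14\omega nR^2-6R\Gamma+\frac{RU}{20}\le13R^2\ell.
\]
Thus $\sum_bJ_b\le13MR\ell\sqrt{dT\lambda/c}$, and \eqref{eq:blocks} completes the proof.
\end{proof}

\section{Computational Evaluations}

We evaluate BONS by counting its operations, which completes the proof of Theorem~\ref{thm:main}. The counts hold for every outcome of the random draws. We report no experiments.

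\paragraph{Sampling.} Apply Lemma~\ref{lem:butterfly} to each row of $A$. This gives $AW$, and hence all the points $X_1,\dots,X_d$, in $\cO(d^2\log2d)$ operations. Testing whether $X_j/s\in\cP$ takes one query for each $j$.

\paragraph{Updating.} By \eqref{eq:est},
\[
A\exp(\omega I-\kappa H)=(AW)\diag\Big(\exp\big(\omega-\kappa\rho^2y_j+\kappa\textstyle\sum_iy_i\big)\Big)_{j\le d}W^\top.
\]
This is a rescaling of columns followed by $d$ fast multiplications, so it costs $\cO(d^2\log2d)$. The updates of $\mu$ and $p$ and the reset cost $\cO(d^2)$. No matrix is inverted or decomposed.

\paragraph{Finding the dilation.} The 32 pilot points cost $\cO(d^2)$. By \eqref{eq:chi}, a block multiplies $\|A\|$ by at most $5e^{1/12}<6$ and moves $\mu$ by at most $R\|A\|$. In a block $b$ that is not void, the pilot points therefore have norm at most $6^bD$. Hence $s=e^{k\xi}$ with $k\le1+(2T+\ell)/\xi$. Since $d\le T$, binary search finds $k$ with $\cO(\ell)$ queries and $\cO(d\ell)$ operations.

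\medskip
In total, a block of $d$ rounds takes $\cO(d^2\log2d+d\ell)$ operations, $d+\cO(\ell)$ queries and $\cO(d^2)$ storage, as Theorem~\ref{thm:main} asserts. The last result moves the remaining logarithms from the running time into the regret and removes the amortization.

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, let $m=\lceil\log2d+\ell/d\rceil$. There is an algorithm that uses $\cO(d)$ operations and $\cO(1)$ membership queries in every round and satisfies
\[
\E[\Reg_T]=\cO\Big(Fd^{3/2}\sqrt{m\,T\,\log T\,\log(TD/r)}\Big).
\]
In particular, $\E[\Reg_T]=\cO\big(Fd^{3/2}\sqrt T\log^{3/2}(TD/r)\big)$.
\end{theorem}
\begin{proof}
Divide time into phases of $md$ rounds. Play $0$ during the first phase, and give the later phases alternately to two copies of BONS. In its own phase a copy plays one block. It repeats each action $m$ times and uses the average of the observed losses as feedback. During the preceding phase it performs its pending update, or its initialization, and prepares all actions of the block. This is possible because those actions do not depend on feedback from the same block. The work is $\cO(md^2)$ operations and $\cO(md)$ queries, which we spread over the $md$ rounds of the phase. Play $0$ after the last complete pair of phases.

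Each copy faces at most $T/m$ averaged losses, which are convex, bounded and fixed in advance. Tune it as in Theorem~\ref{thm:main} for its own horizon, or let it play $0$ if that horizon is less than $3$. Its regret is counted $m$ times, so the two copies contribute $\cO\big(mFd^{3/2}\sqrt{(T/m)\,\ell\log T}\big)$. The other rounds number at most $\min\{T,3md\}\le\sqrt{3mdT}$. This proves the first bound. The second is trivial if $d>T$, and otherwise follows from $m=\cO(\ell)$.
\end{proof}

Writing an action in coordinates already takes $d$ operations, so this running time is optimal up to a constant for algorithms that do so.

\section{Related Work}

One-point gradient estimates for convex bandits go back to Flaxman et al.\ \cite{FKM}. Bubeck, Lee and Eldan \cite{BLE} gave the first polynomial-time algorithm with regret $\mathrm{poly}(d)\sqrt T$ up to logarithms, and Lattimore \cite{Lattimore} proved the bound $\tilde\cO(d^{5/2}\sqrt T)$ nonconstructively. Newton methods with estimated Hessians were developed by Suggala et al.\ \cite{SRN}, Lattimore and Gy\"orgy \cite{LG}, and Fokkema et al.\ \cite{FHLM}. For a fixed loss observed with noise, Rajaraman and Han \cite{RH} proved a lower bound of order $d^{4/3}\sqrt T$ up to logarithms. We make no claim that the exponent $3/2$ is optimal in our model.

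The closest results are those of Bakhtiari et al.\ \cite{BJLR} and He and Zhang \cite{HZ}, and the rate $\tilde\cO(d^{3/2}\sqrt T)$ is not new here. According to \cite{HZ} it was also obtained in \cite{mt}, with $\cO(d^2)$ matrix updates and two projections per round. The estimates \eqref{eq:gH}, a damped curvature update and the payment for trace terms by a log-determinant all appear in \cite{BJLR}, whose regret switching lemma has the role of our Lemma~\ref{lem:round}. The method of \cite{HZ} updates the sampling matrix directly, makes no projection, and tests for restarts with a statistic of size $\cO(d)$. Both papers draw a fresh sample in each round, and both extend the loss convexly by means of the gauge, following \cite{FHLM}. Our reset descends from the restarts of \cite{HL,BLE}, which are paid for by negative regret.

Several other ingredients are borrowed. The exponential update of $A$ is that of exponential natural evolution strategies \cite{xNES}. Enlarging the distribution when the accumulated path is long is the idea of cumulative step-size adaptation \cite{HO}. Random butterfly matrices are due to Parker \cite{Parker}, and Genz \cite{Genz} used them to generate random rotations. Fast orthogonal directions have been used for zeroth-order gradient estimation in \cite{Choromanski,Rando}. Repeating actions, as in Theorem~\ref{thm:linear}, is standard mini-batching \cite{ADT}. With full information, Luo et al.\ \cite{Luo} speed up the Online Newton Step by sketching, and their regret depends on the quality of the sketch. BONS keeps the full matrix. What we add is the use of dependent, exactly Gaussian samples for a full-matrix bandit update in nearly linear time per round, the constant extension with pilots, and the potential of Lemma~\ref{lem:potential}.

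\section{Conclusions}

For bounded convex losses fixed in advance, regret $\tilde\cO(d^{3/2}\sqrt T)$ is attainable with $\cO(d)$ operations and $\cO(1)$ membership queries per round. Compared with the main theorem of Liu et al., this lowers the exponent of $T$ from $2/3$ to $1/2$ and the arithmetic from $d^2$ to $d$. It also removes the curvature assumption and the projection, and makes the dependence on $D/r$ polylogarithmic. Compared with the fastest earlier method that attains this rate, it saves a factor of $d$ in time and needs no preprocessing. The constants in our regret bounds are very large, the storage is still quadratic, and we have not analyzed finite precision. We leave open whether the same running time is possible against an adaptive adversary, who could learn about the later samples of a block from the earlier ones.

\end{document}
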